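# Exact Representation in Expectation by Shallow ReLU Networks with Finitely Valued Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer ReLU network with $N$ units and finitely valued parameter noise is known to keep the Maurey–Jones–Barron rate in expectation when the variance is $O(N^{-4})$. We show that the variance needs no restriction if the network may be redesigned. Assume that the output noise is centered and independent of the hidden noise, and that all hidden units have the same noise distribution, with values in a known set of $q\ge2$ numbers. Then every network with $N$ units is exactly the expectation of a noisy network with $O(N)$ units and controlled parameters, chosen without knowing the probabilities. We also determine the cost in the input dimension $d$. If the noise values lie in an arithmetic progression, the least width that works for all such distributions is $Nq^{(1+o(1))d^2}$ for an open set of target networks. For a single known i.i.d. law, a factor exponential in $d$ is still necessary for these targets.

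**Keywords:** ReLU networks, stochastic perturbations, exact representation, width lower bounds, threshold functions.

**Mathematics Subject Classification:** 41A30, 52C35, 68T07.

## 1 Introduction and Results

A one-hidden-layer network is a linear combination of units, each of which applies an activation function to an affine function of the input. We use the ReLU $\psi(y)=\max\{y,0\}$ and write

$$f_N(x)=\sum_{k=1}^N a_k\,\psi(p_k\cdot\bar x),\qquad x\in\mathbb R^d,\quad \bar x:=(x,-1).\tag{1}$$

The first $d$ coordinates of $p_k\in\mathbb R^{d+1}$ are the input weights, the last is the bias, and $a_k$ is the output weight.

The approximation theory of one-hidden-layer networks began with density theorems such as Cybenko's [1]. Barron [2], building on Maurey and Jones, obtained the rate $N^{-1/2}$, and Makovoz [3] refined it in fixed dimension. For the closed convex hull of normalized ReLU units, Siegel–Xu [4] established the sharp rate $N^{-\frac12-\frac3{2d}}$.

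Foong–Burt–Li–Turner [5] studied approximation by the mean of a network with random parameters. Akiyama [6] made their argument quantitative for centered perturbations with finitely many values: the rate $N^{-1/2}$ survives if the variance is at most $C_0N^{-4}$. More recently, [7] gave conditions under which stochastic rounding leaves the expected output of a given ReLU network exact. One can always weaken the noise by scaling up the hidden parameters, but making the error vanish in this way requires unbounded parameters.

This paper shows that the finiteness assumption in [6] allows the error caused by the noise to be removed altogether, and determines how many units this takes. A *noise-injected network* is

$$\widetilde g_M(x):=\sum_{l=1}^M(b_l+\gamma_l)\,\psi\big((u_l+\xi^l)\cdot\bar x\big)-(b_0+\gamma_0),$$

where $b_l\in\mathbb R$ and $u_l\in\mathbb R^{d+1}$ are deterministic. Throughout, each $\xi^l$ has the distribution of one random vector $\xi\in\mathbb R^{d+1}$, and each $\gamma_l$ is centered and independent of the hidden noise. Hence

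$$E[\widetilde g_M(x)]=\sum_{l=1}^M b_l\,E\big[\psi\big((u_l+\xi)\cdot\bar x\big)\big]-b_0.\tag{2}$$

This covers the i.i.d. perturbations of [6]. We fix a set $A\subset\mathbb R$ with $q$ elements, $2\le q<\infty$, and put $\rho:=\max_{a\in A}|a|$. The symbols $O(d)$ and $o(1)$ refer to $d\to\infty$ and depend only on the fixed value set or scalar noise laws.

**Theorem 1.** There are constants $R=R(A,d)$ and $\Lambda=\Lambda(q,d)$ with the following property. For every network (1), there is one choice of parameters with $M\le RN$ such that

$$E[\widetilde g_M]=f_N\quad\text{on }\mathbb R^d$$

for every distribution of $\xi$ on $A^{d+1}$. These parameters satisfy $b_0=0$ and

$$\max_l|u_l|_\infty\le\max_k|p_k|_\infty+\rho,\qquad \sum_l|b_l|\le\Lambda\sum_k|a_k|.$$

One can take $R\le q^{(q-1)d^2+O(d)}$. If $A$ is contained in an arithmetic progression, one can take $R\le q^{d^2+O(d)}$.

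By homogeneity we may first arrange $|p_k|_\infty\le\rho$, so no hidden parameter has to exceed twice the noise amplitude.

Theorem 1 transfers deterministic approximation rates to noisy networks. Let $B^d$ be the unit ball. Let $\mathcal B$ be the closed convex hull in $L^2(B^d)$ of the functions $\pm\psi(w\cdot x-\theta)$ with $|w|=1$ and $|\theta|\le2$. (The estimate in [6] is stated for $H^1$, but the theorem of Barron used there requires a finite first Fourier moment. We therefore work with a convex hull.)

**Corollary 2.** For every $f\in\mathcal B$ and $M\in\mathbb N$, there are parameters with $|u_l|_\infty\le2+\rho$ and $\sum_l|b_l|\le C$ such that

$$\|E[\widetilde g_M]-f\|_{L^2(B^d)}\le CM^{-\frac12-\frac3{2d}}$$

for every distribution of $\xi$ on $A^{d+1}$. The constant $C$ depends only on $q$ and $d$, and not on the variance. If the $\xi^l$ are independent and all $\gamma_l=0$, another choice of parameters with the same bounds gives $E\|\widetilde g_M-f\|_{L^2(B^d)}^2\le C'(q,d,\rho)/M$.

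Our main lower bound shows that the factor $q^{d^2}$ has the correct exponent. Let $d\ge2$, and let $K_0\subset\mathbb R^d$ be any open set containing $0$. We call the network (1) *separated* if $a_kp_{k,1}\ne0$ for all $k$ and the points

$$(z_k,0,\dots,0),\qquad z_k:=p_{k,d+1}/p_{k,1},$$

are distinct and belong to $K_0$. For every $N$, the separated networks form a nonempty open set of parameters. This set has full measure when $K_0=\mathbb R^d$.

**Theorem 3.** Let $f_N$ be separated, and fix the parameters of $\widetilde g_M$.

(i) If $E[\widetilde g_M]=f_N$ on $K_0$ for every distribution of $\xi$ on $A^{d+1}$, then

$$M\ge Nq^{(1-o(1))d^2}.$$

When $A=-A$, it suffices to assume the equality for centered distributions.

(ii) Let $\mu,\mu'$ be finitely supported laws on $\mathbb R$, symmetric about $0$, with different largest atoms. Suppose that $E[\widetilde g_M]=f_N$ on $K_0$ whenever the coordinates of $\xi$ are independent and each has law $\mu$ or $\mu'$. Then

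$$M\ge N2^{(1-o(1))d^2}.$$

Thus the least width in (i) is $Nq^{(1+o(1))d^2}$ whenever $A$ lies in an arithmetic progression. This includes every two-point set and every finite set of rationals. Part (ii) shows that the order $2^{\Theta(d^2)}$ persists for independent centered perturbations of one prescribed variance $\sigma^2$, however small. For this, take $\mu=\frac12(\delta_{-\sigma}+\delta_\sigma)$ and $\mu'=\frac34\delta_0+\frac18(\delta_{-2\sigma}+\delta_{2\sigma})$.

Knowing the probabilities can reduce the cost, but it remains at least exponential.

**Theorem 4.** Let the coordinates of $\xi$ be i.i.d. with a fixed law whose support is $A$.

(i) If $f_N$ is separated and $E[\widetilde g_M]=f_N$ on $K_0$, then $M\ge q^{-2}2^{d-2}N$.

(ii) Suppose that $\xi_1=\min A+hZ$, where $h>0$ and $Z$ is integer valued, and that the polynomial $G(z):=E[z^Z]$ vanishes at no root of unity. Then every network (1) equals $E[\widetilde g_M]$ on $\mathbb R^d$ for some network with $M\le Nd^{(2+o(1))d}$.

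The condition on $G$ holds for almost all probabilities on a given subset of an arithmetic progression. It also holds for every two-point law with unequal probabilities. We do not determine the exact order for a single known law, and our lower bounds concern exact equality rather than approximation.

Some discreteness of the noise is necessary. If $\xi$ has independent integrable coordinates and $\xi_{d+1}$ has no atoms, then $y\mapsto E[\psi(y-\xi_{d+1})]$ has the bounded continuous derivative $P(\xi_{d+1}<y)$. The function (2) is then $C^1$ and cannot have a kink.

Several ingredients come from other subjects. Combining different noise scales is the idea behind multichannel deconvolution [8] and zero-noise extrapolation [9]. Recovering a function from its sums over similar copies of a finite set is the discrete Pompeiu problem of de Groote–Duerinckx [10] and Kiss–Laczkovich–Vincze [11]. Our inclusion–exclusion identity is an instance of the product construction of switching components in discrete tomography, where convex hull arguments are also standard [12, 13]. Its terms are counted as in Chow [14]. The matching count of threshold functions goes back to Odlyzko [15] and Zuev [16]; see [17] for the many-valued case. Our contribution is to reduce noise cancellation to such identities, in both directions, and to derive the width bounds above.

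Section 2 contains the two reductions and the counting lemma. The theorems are proved in Sections 3–5.

## 2 Preliminaries

We write $\mathcal L(Y)$ for the law of a random vector $Y$.

**Definition (cancellation formula).** Let $\mathcal Z$ be a nonempty family of finitely valued random vectors in $\mathbb R^n$. A *cancellation formula of length $m$* for $\mathcal Z$ is a list of triples $(c_i,v_i,t_i)\in\mathbb R\times\mathbb R^n\times(\mathbb R\setminus\{0\})$ such that

$$\sum_{i=1}^m c_i\,\mathcal L(v_i+t_i\zeta)=\delta_0\qquad\text{for every }\zeta\in\mathcal Z.\tag{3}$$

**Definition (threshold regions).** For a finite set $B\subset\mathbb R$, consider the hyperplanes

$$H_\eta:=\{(\ell,s)\in\mathbb R^n\times\mathbb R: s=\ell\cdot\eta\},\qquad \eta\in B^n.$$

The connected components of the complement of their union are called *regions*. Their number $T_n(B)$ is the number of threshold functions on $B^n$.

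We recall the deterministic rates used in Corollary 2.

**Theorem 5 (Maurey, see [2]; Siegel–Xu [4]).** There is $C_d>0$ such that the following holds for all $f\in\mathcal B$ and $N\in\mathbb N$. Among networks (1) with $|p_k|_\infty\le2$, one satisfies

$$\max_k|a_k|\le1/N,\qquad \|f-f_N\|_{L^2(B^d)}\le C_dN^{-\frac12},$$

and one satisfies

$$\sum_k|a_k|\le C_d,\qquad \|f-f_N\|_{L^2(B^d)}\le C_dN^{-\frac12-\frac3{2d}}.$$

The next two lemmas turn formulas into networks and networks into formulas.

**Lemma 6.** Suppose that (3) holds with $n=d+1$ and all $t_i>0$. Then, for every network (1) and every $\xi\in\mathcal Z$,

$$f_N(x)=\sum_{k=1}^N\sum_{i=1}^m a_kc_it_i\,E\left[\psi\left(\Big(\frac{p_k+v_i}{t_i}+\xi\Big)\cdot\bar x\right)\right].\tag{4}$$

*Proof.* Integrate $y\mapsto\psi((p_k+y)\cdot\bar x)$ against (3), and take the factor $t_i$ out of $\psi$ by positive homogeneity. Then multiply by $a_k$ and sum over $k$. □

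**Lemma 7.** Let $f_N$ be separated, and let $\mathcal Z$ be a nonempty family of finitely valued random vectors in $\mathbb R^{d-1}$. Fix the law of a random triple $(\alpha,\varepsilon,\beta)\in\mathbb R\times\{\pm1\}\times\mathbb R$ with $r$ possible values. Suppose that one choice of parameters gives $E[\widetilde g_M]=f_N$ on $K_0$ for all

$$\xi=(\alpha,\varepsilon\zeta,\beta),\qquad \zeta\in\mathcal Z\text{ independent of }(\alpha,\varepsilon,\beta).$$

Then $\mathcal Z$ has a cancellation formula of length at most $rM/N$.

*Proof.* We compare the kinks of the two sides. A prime on a vector denotes its coordinates $2,\dots,d$.

Consider a pair consisting of a unit $l$ and a possible value of $(\alpha,\varepsilon,\beta)$. Let $\pi$ be the probability of that value, and put $\lambda:=u_{l,1}+\alpha$. Say that the pair *belongs to* $k$ if

$$\lambda\ne0\quad\text{and}\quad u_{l,d+1}+\beta=\lambda z_k.$$

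There are $rM$ pairs, and each belongs to at most one $k$. Fix $k$ to which at most $rM/N$ pairs belong. This choice does not depend on $\zeta$.

For $y\in\mathbb R^{d-1}$, the hyperplane $\Gamma_y:=\{x:x_1+y\cdot x'=z_k\}$ contains $(z_k,0,\dots,0)$, so it meets $K_0$. A function $\psi(p\cdot\bar x)$ has kink hyperplane $\Gamma_y$ exactly when $p=\lambda(1,y,z_k)$ for some $\lambda\ne0$. Its derivative in $x_1$ then jumps by $|\lambda|$ across $\Gamma_y$.

For fixed $\zeta$, both $E[\widetilde g_M]$ and $f_N$ are finite combinations of ReLU units and constants. Choose a point of $\Gamma_y\cap K_0$ that lies on none of their other kink hyperplanes. Equating the jumps at this point gives

$$\sum_{\text{pairs belonging to }k} b_l\pi|\lambda|\;P\left(\frac{u_l'+\varepsilon\zeta}{\lambda}=y\right)=a_k|p_{k,1}|\;\mathbf 1\left\{y=\frac{p_k'}{p_{k,1}}\right\}.$$

This holds for all $y$ and $\zeta$. It is therefore (3), with one triple

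$$c=\frac{b_l\pi|\lambda|}{a_k|p_{k,1}|},\qquad v=\frac{u_l'}{\lambda}-\frac{p_k'}{p_{k,1}},\qquad t=\frac{\varepsilon}{\lambda}$$

for each pair belonging to $k$. □

We need to count threshold functions for an arbitrary set of values, so we include a proof. It follows the method of [15, 16].

**Lemma 8.** If $|B|=q\ge2$, then $T_n(B)\ge q^{(1-o(1))n^2}$ as $n\to\infty$.

*Proof.* A finite arrangement of linear hyperplanes has at least as many regions as flats. Here a flat is an intersection of some of the hyperplanes, including the whole space. Indeed, fix one hyperplane. The number of regions is the sum of the numbers for the arrangement with it deleted and the arrangement induced on it. The number of flats is at most the corresponding sum, so the claim follows by induction.

It thus suffices to count subspaces spanned by vectors $\hat\eta:=(\eta,-1)$ with $\eta\in B^n$. Fix $0<\kappa<1$ and put $k:=\lfloor(1-\kappa)n\rfloor$. Choose an integer $m_0$, independent of $n$, with

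$$(q/\sqrt{m_0})^{\kappa}\le(16q)^{-1}.$$

Draw $\eta^1,\dots,\eta^k$ independently and uniformly from $B^n$, and let $W$ be the span of the $\hat\eta^i$. Call $\hat\eta\in W$ *long* if it is not a combination of $m_0$ or fewer of the $\hat\eta^i$.

An $m$-dimensional subspace contains at most $q^m$ vectors $\hat\eta$, because some $m$ coordinates determine its elements. Hence at most $L:=((n+1)q)^{m_0}$ of the vectors $\hat\eta\in W$ are not long.

We use the Littlewood–Offord inequality in the following form. If $Y_1,\dots,Y_m$ are independent and uniform on $B$, and all $\lambda_i\ne0$, then

$$\sup_y P\Big(\sum_{i=1}^m\lambda_iY_i=y\Big)\le2^{-m}\binom{m}{\lfloor m/2\rfloor}\le m^{-1/2}.\tag{5}$$

To see this, generate each $Y_i$ by choosing a uniform two-point subset of $B$ and then tossing a fair coin. Conditionally on the subsets, (5) is Erdős's theorem [18].

Suppose that a long vector exists, and take a shortest representation $\hat\eta=\sum_{i\in I}\lambda_i\hat\eta^i$. Then $|I|>m_0$, all $\lambda_i$ are nonzero, and the $\hat\eta^i$ with $i\in I$ are linearly independent. Their coordinates in some set $J$ with $|J|=|I|$ form an invertible matrix.

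There are at most $2(4q)^n$ choices of $I$, $J$ and $\hat\eta|_J$. Fix such a choice and condition on the $J$-coordinates of the sampled vectors. If the matrix is invertible, this determines the $\lambda_i$, and we need only consider the case that they are all nonzero. At least $\kappa n$ indices $j\le n$ lie outside $J$. For these, the events $\sum_{i\in I}\lambda_i\eta^i_j\in B$ are independent, and each has probability at most $q/\sqrt{m_0}$ by (5). Therefore

$$P(\text{a long vector exists})\le2(4q)^n(q/\sqrt{m_0})^{\kappa n}\le\tfrac12.$$

So at least $q^{nk}/2$ tuples span a subspace containing at most $L$ vectors $\hat\eta$. Each such subspace arises from at most $L^k$ tuples. Thus $T_n(B)\ge\frac12(q^n/L)^k$, and the lemma follows because $\kappa$ is arbitrary. □

## 3 Proof of Theorem 1 and Corollary 2

The construction extends the identity

$$\psi(y)=\psi(y-\sigma+\xi)+\psi(y+\sigma+\xi)-2\psi(y/2+\xi),\qquad \xi\in\{-\sigma,\sigma\}.$$

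Put $n:=d+1$ and $Q:=q^n$. For $S\subset A^n$, write $\Sigma S:=\sum_{\eta\in S}\eta$. Fix $\eta_0\in A^n$. The point

$$|S|\eta_0-\Sigma S=\sum_{\eta\in S}(\eta_0-\eta)$$

does not change when $\eta_0$ is added to or removed from $S$. Pairing the subsets in this way gives

$$\sum_{S\subset A^n}(-1)^{|S|}\,\delta_{|S|\eta_0-\Sigma S}=0.$$

We separate the empty set and average over $\eta_0$ with respect to the law of $\xi$. This yields

$$\sum_{\emptyset\ne S\subset A^n}(-1)^{|S|-1}\,\mathcal L\big(-\Sigma S+|S|\xi\big)=\delta_0\tag{6}$$

for every distribution of $\xi$ on $A^n$.

Merge the terms of (6) that have the same pair $(|S|,\Sigma S)$, and let $R$ be the number of such pairs. We obtain a cancellation formula of length $R$ with

$$t_i\ge1,\qquad |v_i/t_i|_\infty\le\rho,\qquad \sum_i|c_i|t_i\le\sum_S|S|=Q2^{Q-1}=:\Lambda.$$

Lemma 6 now gives the representation and both parameter bounds.

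It remains to estimate $R$. There are $Q$ possible values of $|S|$. Given $|S|$, each coordinate of $\Sigma S$ is determined by how often $q-1$ of the values in $A$ occur in that coordinate. Hence

$$R\le Q(Q+1)^{(q-1)n}=q^{(q-1)d^2+O(d)}.\tag{7}$$

If $A\subset a+h\{0,\dots,D\}$, each coordinate of $\Sigma S$ lies in $|S|a+h\{0,\dots,DQ\}$. In that case

$$R\le Q(DQ+1)^n=q^{d^2+O(d)}.$$

This proves Theorem 1.

For Corollary 2, note that (7) bounds $R$ in terms of $q$ and $d$ alone. If $M<R$, set all parameters to zero and enlarge the constants. Otherwise put $N:=\lfloor M/R\rfloor$ and apply Theorem 1 to the second network of Theorem 5. Adding units with zero parameters does not change (2), so the first assertion follows.

For the second assertion, use the first network of Theorem 5. By (4), at most $RN$ output weights are nonzero, and each is at most $\Lambda/N$ in absolute value. Every noisy unit is bounded on $B^d$ by $(d+1)(2+2\rho)$. By independence, the variance of $\widetilde g_M(x)$ is at most

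$$R\Lambda^2(d+1)^2(2+2\rho)^2/N.$$

Integrating over $B^d$ and adding $\|f_N-f\|_{L^2(B^d)}^2\le C_d^2/N$ completes the proof. □

## 4 Proof of Theorem 3

Put $n:=d-1$. We show that a cancellation formula needs a different term for each threshold region.

We first prove (i). Let $\mathcal Z$ consist of the constant vectors $\eta\in A^n$, and fix $a\in A$. Apply Lemma 7 with the constant triple $(a,1,a)$. If $A=-A$, use instead the triples $\pm(a,1,a)$ with equal probabilities, so that every $\xi$ considered is centered. In either case we obtain a formula (3) of length $m\le2M/N$.

Merge terms with equal $(v_i,t_i)$ and discard zero coefficients. Then append $(c_0,v_0,t_0):=(-1,0,0)$. Since all other $t_i$ are nonzero, we have a nonempty list of at most $m+1$ distinct pairs $(v_i,t_i)$, with nonzero coefficients, such that

$$\sum_i c_i\,\mathcal L(v_i+t_i\zeta)=0\qquad(\zeta\in\mathcal Z).\tag{8}$$

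Define

$$C_i:=\{(\ell,s):\ \ell\cdot v_i+st_i>\ell\cdot v_j+st_j\ \text{ for all }j\ne i\}.$$

These sets are open and convex. Their union is dense, since its complement is contained in finitely many hyperplanes.

No $C_i$ meets a hyperplane $H_\eta$ with $\eta\in A^n$. Indeed, if $(\ell,\ell\cdot\eta)\in C_i$, then $v_i+t_i\eta$ differs from every other point $v_j+t_j\eta$. For $\zeta=\eta$, the left side of (8) then has mass $c_i\ne0$ at that point, a contradiction.

Consequently each nonempty $C_i$ lies in a single region. Every region meets some $C_i$ by density. Therefore

$$2M/N+1\ge m+1\ge T_{d-1}(A),$$

and Lemma 8 proves (i).

For (ii), let $\mathcal Z$ consist of the vectors with independent coordinates, each of law $\mu$ or $\mu'$. Apply Lemma 7 with $\varepsilon=1$ and with $\alpha,\beta$ independent of law $\mu$. This gives a formula of length $m\le rM/N$, where $r=|\operatorname{supp}\mu|^2$. Every $\zeta\in\mathcal Z$ is symmetric, so we may replace each $t_i$ by $|t_i|$. We then form (8) and the sets $C_i$ as before, now with all $t_i\ge0$.

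Let $b\ne b'$ be the largest atoms of $\mu$ and $\mu'$. Put $B:=\{b,b'\}$ and

$$\mathcal O:=\{(\ell,s):\ell_1,\dots,\ell_n>0\}.$$

Suppose that $(\ell,\ell\cdot\eta)\in C_i\cap\mathcal O$ for some $\eta\in B^n$. Choose $\zeta\in\mathcal Z$ whose coordinates have largest values $\eta_1,\dots,\eta_n$. The point $v_i+t_i\eta$ is an atom of the $i$th term of (8). Every atom $y$ of another term $j$ satisfies

$$\ell\cdot y\le\ell\cdot v_j+t_j\,\ell\cdot\eta<\ell\cdot(v_i+t_i\eta).$$

So this atom cannot cancel, which contradicts (8). Thus each nonempty set $C_i\cap\mathcal O$ lies in one region for $B$, and at most $m+1$ such regions meet $\mathcal O$.

For each $j$, the linear involution

$$\ell_j\mapsto-\ell_j,\qquad s\mapsto s-(b+b')\ell_j$$

permutes the hyperplanes $H_\eta$, $\eta\in B^n$. Hence all $2^n$ open orthants in the variable $\ell$ meet the same number of regions. Every region meets at least one of these orthants. It follows that

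$$rM/N+1\ge m+1\ge2^{-(d-1)}\,T_{d-1}(B).$$

Lemma 8 with $q=2$ proves (ii). □

## 5 Proof of Theorem 4

We first prove (i). Put $n:=d-1$, and let $\zeta\in\mathbb R^n$ have i.i.d. coordinates with the given law. Lemma 7 gives a formula (3) for $\{\zeta\}$ of length at most $q^2M/N$. It suffices to show that a shortest such formula has length $m\ge2^{n-1}$.

Put $t:=\max_i|t_i|$ and $\Delta:=\max A-\min A$. Let $\nu_\pm$ be the sum of the terms in (3) with $t_i=\pm t$. By minimality, $\nu:=\nu_++\nu_-$ is nonzero. Call a set *spread* if any two of its points have $\ell^\infty$-distance at least $t\Delta$. We claim that $\operatorname{supp}\nu$ contains a spread set of $2^{n-1}$ points.

Let $\mathcal V$ be the space of finitely supported signed measures on $\mathbb R$. Let $\mathcal W_\pm\subset\mathcal V$ be the span of the translates of $\mathcal L(\pm t\zeta_1)$. Independence gives $\nu_\pm\in\mathcal W_\pm^{\otimes n}$. The extreme atoms in a convolution do not cancel, so every nonzero element of $\mathcal W_\pm$ has two atoms at distance at least $t\Delta$.

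It follows that the support of every nonzero element of $\mathcal W_\pm^{\otimes k}$ contains a spread set of $2^k$ points. To see this, choose a line parallel to the last axis on which the measure is nonzero. Its restriction to this line belongs to $\mathcal W_\pm$, and so has two atoms at distance at least $t\Delta$. The two perpendicular slices through these atoms are nonzero elements of $\mathcal W_\pm^{\otimes(k-1)}$, to which induction applies.

This proves the claim if $\nu\in\mathcal W_-^{\otimes n}$. Otherwise, extend a basis of $\mathcal W_-$ to a basis of $\mathcal V$. The expansion of $\nu$ involves, in some coordinate $j$, a basis vector outside $\mathcal W_-$. Apply the coefficient functional of that vector in coordinate $j$. This annihilates $\nu_-$ but not $\nu$, so it sends $\nu$ to a nonzero element of $\mathcal W_+^{\otimes(n-1)}$. The support of this element lies in the projection of $\operatorname{supp}\nu$ along the $j$th axis. Lifting a spread set of $2^{n-1}$ points proves the claim.

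On the other hand,

$$\nu=\delta_0-\sum_{|t_i|<t}c_i\,\mathcal L(v_i+t_i\zeta).$$

The right side has at most $m$ terms. The support of each has $\ell^\infty$-diameter less than $t\Delta$, so it contains at most one point of a spread set. Hence $m\ge2^{n-1}$, which proves (i).

For (ii), put $n:=d+1$ and $D:=\deg G$. Note that $G(0)\ne0$. If $G(z^s)$ and $G(z^t)$ have a common root for positive integers $s,t$, then $\alpha^t=\beta^s$ for some roots $\alpha,\beta$ of $G$. Since $\beta$ is neither zero nor a root of unity, $(\alpha,\beta,t)$ determines at most one $s$. Thus each $t$ excludes at most $D^2$ values of $s$, including $t$ itself.

We can therefore choose positive integers $t_0,\dots,t_n\le nD^2+1$ such that the polynomials $G_i(z):=G(z^{t_i})$ are pairwise coprime. Let $L:=D\sum_it_i=O(n^2)$. The partial fraction decomposition of $1/\prod_iG_i$ gives real polynomials $U_0,\dots,U_n$ of degree less than $L$ such that

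$$\sum_{i=0}^nU_i=1,\qquad G_k\text{ divides }U_i\text{ whenever }k\ne i.$$

Expand the identity $1=\prod_{j=1}^n\sum_{i=0}^nU_i(z_j)$. Each product $\prod_jU_{i_j}(z_j)$ omits at least one index $k\in\{0,\dots,n\}$, so it is divisible by $\prod_jG_k(z_j)$. Assigning each product to one omitted index gives

$$1=\sum_{k=0}^nV_k(z_1,\dots,z_n)\prod_{j=1}^nG(z_j^{t_k}),\tag{9}$$

where each $V_k$ has degree less than $L$ in every variable.

Put $a:=\min A$ and $\mathbf 1:=(1,\dots,1)$. For a multi-index $e$, the polynomial $z^e\prod_jG(z_j^{t_k})$ is the generating function of $e+t_k(\xi-a\mathbf 1)/h$. Expand the $V_k$ in (9) into monomials and dilate the corresponding measures by $h$. This expresses $\delta_0$ as a linear combination of the laws

$$\mathcal L\big(he-t_ka\mathbf 1+t_k\xi\big).$$

We have obtained a cancellation formula with positive scales and length at most $(n+1)L^n=d^{(2+o(1))d}$. Lemma 6 proves (ii). □
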